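# A BREAKDOWN THEOREM FOR BOUNDED INFLUENCE ROBBINS-MONRO PROCESSES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

Running title: Breakdown of Robbins-Monro Processes

## Summary

Recursive bounded influence estimators can be asymptotically equivalent to their nonrecursive counterparts. We determine how many outliers, arbitrary in value and position, this equivalence survives. We treat the unprojected recursion with a bounded monotone score, a fixed symmetric positive definite gain matrix, deterministic gains and stationary mixing data.

With gains $1/n$ the estimator breaks down at $n^{\alpha+o(1)}$ outliers, where $\alpha$ is determined by the extinction time of a gradient flow. This exponent is at most the breakdown *point* of the nonrecursive estimator. The two are equal for elliptical designs with matching weights and the efficient gain matrix. With the efficient matrix, $m=n^\beta$ outliers, $0<\beta<\alpha$, can move the estimate by $m^{1/\alpha}n^{-1+o(1)}$ rather than $m/n$.

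Over all deterministic gain sequences with infinite sum, the critical number of outliers that can be tolerated at every large sample size is
$$n\exp\{-(1+o(1))\sqrt{2\log(1/\alpha)\log n}\,\}.$$
Applications are made to regression and to Gaussian autoregressions with patches of outliers.

## 1. Introduction.

The procedure of Robbins and Monro (1951) was adapted to robust estimation of location by Martin and Masreliez (1975), and to autoregressions by Campbell (1982). For observations $Y_n=Z_n'\theta+u_n$, with $\theta\in\mathbb R^p$, consider

$$\tilde\theta_{n+1}=\tilde\theta_n-a_n\,g(Z_n)\,\psi(Z_n'\tilde\theta_n-Y_n)\,DZ_n , \tag{1.1}$$

where $\psi$ and $g(z)z$ are bounded and $D$ is a matrix. Ruppert (1981) analyzed (1.1) for autoregressions as a generalized Robbins-Monro process. For $a_n=1/n$ and the efficient choice of $D$, his representation theorem gives

$$n^{1/2}(\tilde\theta_{n+1}-\theta)=-n^{-1/2}\sum_{k=1}^nW_k+O(n^{-\varepsilon}) \tag{1.2}$$

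with bounded martingale differences $W_k$. Thus (1.1) is asymptotically equivalent to the bounded influence estimator that solves $\sum g(Z_k)\psi(Z_k'x-Y_k)Z_k=0$. From this Ruppert concluded that other gains $a_n$ seem to offer no advantage.

The equivalence was established for uncontaminated data, whereas both estimators are meant for data with outliers. It is natural to ask how many outliers (1.2) survives. Since its summands are bounded and equally weighted, one expects $m$ outliers to move the estimate by $O(m/n)$. One also expects the recursion to inherit the breakdown point $\varepsilon^*$ of the nonrecursive estimator.

Both expectations are wrong. Suppose that $\psi$ is monotone, that $D$ is symmetric and positive definite, and that the other conditions of Section 2 hold. We define a number $\alpha\in(0,\frac12]$ and prove the following.

1. With $a_n=1/n$, the effect of $n^\beta$ outliers vanishes if $\beta<\alpha$ and can be of order $\log n$ if $\beta>\alpha$. For the efficient $D$ and $0<\beta<\alpha$, the largest effect is $n^{\beta/\alpha-1+o(1)}$. Hence (1.2) survives if $\beta<\alpha/2$ and fails if $\beta>\alpha/2$ (Theorem 3.1).

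2. Put $\gamma_0=\{2\log(1/\alpha)\}^{1/2}$ and allow $n\exp(-\gamma\sqrt{\log n})$ outliers. If $\gamma<\gamma_0$, every deterministic gain sequence with infinite sum breaks down along a subsequence of sample sizes. If $\gamma>\gamma_0$, the gains $n^{-1}\exp(\gamma_0\sqrt{\log n})$ give consistency (Theorem 3.2).

3. With these gains and the efficient $D$, a suitable average of the iterates has sensitivity $O(m/n)$ throughout the range $\gamma>\gamma_0$ (Theorem 3.3).

Always $\alpha\le\varepsilon^*$, and equality holds for elliptical designs with matching weights and the efficient $D$. In that case *the nonrecursive estimator breaks down at $\varepsilon^*n$ outliers and the recursive one at $n^{\varepsilon^*+o(1)}$*. If $p\ge2$, then $\alpha<\frac12$, so $o(n^{1/2})$ outliers can drive the recursion with gains $1/n$ to infinity.

The reason is that far from $\theta$ the recursion moves at bounded speed on the clock $t_n=a_1+\cdots+a_n$. For gains $1/n$, the first $n^\beta$ observations occupy a fraction $\beta$ of this clock. Larger gains shorten the recovery from early outliers but increase the effect of late ones, and $\gamma_0$ comes from balancing the two.

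We know of no earlier determination of these thresholds. Breakdown of nonrecursive estimators is treated by Maronna, Bustos and Yohai (1979) and Donoho and Huber (1983), and their finite sample sensitivity by Ke and Avella Medina (2026). In the streaming results of Pesme and Flammarion (2020), Diakonikolas et al. (2022) and Jeong, Needell and Rebrova (2024), the contamination is oblivious to the covariates or occurs at random times. Van Erven et al. (2021) allow arbitrary positions but bound regret.

Several of our tools have precedents. The slow return of a scalar process with bounded regression function underlies the subexponential tail bounds of Komlós and Révész (1972). Rescaling a recursion at infinity is used by Borkar and Meyn (2000) to prove stability. Hardt, Recht and Singer (2016) compare runs of stochastic gradient descent on neighboring samples. Averaging of iterates is due to Ruppert (1988) and Polyak and Juditsky (1992).

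## 2. Notation and assumptions.

Let $\xi_n=(Z_n,u_n)$, and let $\tilde\theta_1$ be fixed. The gains $a_n$ are nonnegative constants. We use $C$ for positive constants whose values may change. Limit statements hold on an event of probability one, which may depend on the gains but not on the outliers.

Assumptions A1 to A3 are always in force. A4 is used only where stated.

**A1.** The sequence $\{\xi_n\}$ is strictly stationary and strong mixing, and the square roots of its mixing coefficients are summable. Also $u_1$ is independent of $Z_1$, $E|Z_1|^4<\infty$, and $P(Z_1'x=0)=0$ for each $x\ne0$.

**A2.** The function $\psi$ is nondecreasing and Lipschitz, with $\psi(\pm\infty)=\pm1$. It has a continuous derivative $\dot\psi$ except at finitely many points, which are not atoms of $-u_1$. Moreover, $E\psi(-u_1)=0$ and $c=E\dot\psi(-u_1)>0$.

**A3.** The function $g$ is positive and Borel, $g(z)z$ is bounded, and $D$ is symmetric and positive definite.

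**A4.** The gains are eventually nonincreasing, $\sum a_n=\infty$, and $\sum a_n^2\log^2n<\infty$.

Put $S=Eg(Z_1)Z_1Z_1'$. The efficient matrix of Ruppert (1981) is $D=(cS)^{-1}$. We write $|x|$ for the Euclidean norm, $\langle x,y\rangle=x'D^{-1}y$, and $\|x\|=\langle x,x\rangle^{1/2}$. Matrices carry the operator norm induced by $\|\cdot\|$.

Let $x_k=\tilde\theta_{k+1}-\theta$ be the error after $k$ observations. Then

$$x_k=x_{k-1}-a_kG(\xi_k,x_{k-1}),\qquad G(\xi,x)=g(Z)\psi(Z'x-u)DZ .$$

Put $t_k=a_1+\cdots+a_k$. The *length* of an interval of indices $(i,k]$ means $t_k-t_i$.

A *contamination* replaces the pairs $(Z_k,Y_k)$, for $k$ in a set $\mathcal O\subset\{1,\dots,n\}$, by arbitrary pairs. The set and the replacements may depend on $n$ and on the whole sample. Let $x_k^*$ be the resulting errors, and let $w(i,k)$ be the sum of $a_l$ over $l\in\mathcal O\cap(i,k]$. Our object of study is

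$$\Delta_n(m)=\sup\{\|x_n^*-x_n\|:\ \#\mathcal O\le m\}.$$

Let $K$ be the closed convex hull of $\{\pm g(z)Dz: z\in\mathbb R^p\}$, and let $b=\max_{v\in K}\|v\|$. The $k$th increment, whether genuine or not, lies in $a_kK$. For $k\in\mathcal O$ it therefore differs from $-a_kG(\xi_k,x^*_{k-1})$ by at most $2ba_k$ in norm.

Far from $\theta$, the score $\psi$ acts as a sign. With $\operatorname{sign}0=0$, define

$$h(x)=Eg(Z_1)|Z_1'x|,\qquad H(x)=E\{g(Z_1)\operatorname{sign}(Z_1'x)DZ_1\}.$$

Then $h$ is a norm, and $H=D\nabla h$ away from $0$. Let $y(t;x)$ solve

$$\dot y=-H(y)\ \text{ for almost every }t\ge0,\qquad y(0)=x, \tag{2.1}$$

and let $T(x)$ be the time at which it reaches $0$. Finally, define

$$\kappa=\max_{v\in K}T(v),\qquad \alpha=\frac1{1+\kappa}. \tag{2.2}$$

REMARKS. Lemma 3.1 justifies these definitions and gives $\kappa\ge1$. One may think of $\kappa$ as the clock time that good data need to undo one unit of clock time spent on outliers. Huber's score, normalized to have limits $\pm1$, satisfies A2 for symmetric errors with a positive density. Redescending scores, projected recursions and data dependent gains are not covered.

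## 3. Main results.

LEMMA 3.1. *Equation (2.1) has a unique Lipschitz solution. It is nonzero for $t<T(x)$ and zero afterwards. The function $T$ is finite and continuous, and $T(x)\ge\|x\|/b$. For $s>0$,*

$$\|y(t;x)-y(t;\bar x)\|\le\|x-\bar x\|,\qquad y(st;sx)=sy(t;x).$$

PROOF. By A1, $H$ is continuous away from $0$, so a solution exists until it reaches $0$. Along it,
$$(d/dt)\|y\|=-h(y)/\|y\|\le-c_0,\qquad c_0=\min_{\|e\|=1}h(e)>0 .$$
Thus it reaches $0$ within time $\|x\|/c_0$, and we continue it by $0$.

Since the sign function is nondecreasing, $\langle H(x)-H(\bar x),x-\bar x\rangle\ge0$. This gives the contraction inequality and uniqueness, and hence also $|T(x)-T(\bar x)|\le\|x-\bar x\|/c_0$. The other assertions follow from $H(sx)=H(x)$ and $\|H\|\le b$. □

LEMMA 3.2. *Let $Ef(\xi_1)^4<\infty$, and put $S_n(f)=\sum_{k\le n}a_k\{f(\xi_k)-Ef(\xi_1)\}$.*

*(a) If $f$ and the gains are bounded and $t_n\to\infty$, then $S_n(f)=o(t_n)$.*

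*(b) Under A4, $S_n(f)$ converges.*

PROOF. By the inequality of Davydov (1968), the autocovariances of $f(\xi_k)$ are at most a constant times the square roots of the mixing coefficients in absolute value. Hence
$$E\{S_k(f)-S_i(f)\}^2\le C\sum_{i<l\le k}a_l^2\qquad(i<k).$$
This bound and $\sum a_l^2\log^2l<\infty$ give (b) by the Rademacher-Menshov theorem (Stout (1974, Section 2.4)).

In (a), $ES_n(f)^2\le Ct_n$. Let $n_i$ be the first $n$ with $t_n\ge i^2$. Chebyshev's inequality and the Borel-Cantelli lemma give $S_{n_i}(f)=O(i^{7/4})$. Between $n_i$ and $n_{i+1}$ the sum changes by $O(i)$. □

LEMMA 3.3. *Let the gains be bounded, with $t_n\to\infty$. For each $n$ choose an index $i=i_n\le n$ and a contamination, in such a way that $w(i,n)=o(t_n)$. Then*

$$\max_{i\le k\le n}\|x_k^*-y(t_k-t_i;x_i^*)\|=o(t_n).$$

*In particular, $x_n=o(t_n)$.*

PROOF. Let $X_n$ be the piecewise linear function on $[0,1]$ with $X_n(t_k/t_n)=x_k^*/t_n$. It has Lipschitz constant at most $b$, and $X_n(0)\to0$. Every subsequence has a further subsequence along which $X_n\to X$ uniformly and $t_i/t_n\to s_0$. By Lemma 3.1, it suffices to show that $\dot X=-H(X)$ almost everywhere on $(s_0,1)$.

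This holds almost everywhere on the set where $X=0$. So fix a point $s\in(s_0,1)$ at which $X$ is differentiable and $x=X(s)\neq0$. For rational $q\in\mathbb R^p$ and rational $r>0$, put

$$G_q(\xi)=g(Z)\operatorname{sign}(Z'q)DZ,$$
$$f_{q,r}(\xi)=\sup\{\|G(\xi,t\bar x)-G_q(\xi)\|:\ t\ge1/r,\ \|\bar x-q\|\le r\}.$$

Lemma 3.2(a) holds simultaneously for these countably many bounded functions. Since $Z_1'x\ne0$ almost surely, $Ef_{q,r}\to0$ as $(q,r)\to(x,0)$. Given $\varepsilon>0$, choose $q$ and $r$ with
$$\|x-q\|<r,\qquad Ef_{q,r}<\varepsilon,\qquad \|H(q)-H(x)\|<\varepsilon .$$

For small $\eta>0$ and large $n$, $X_n$ stays within $r$ of $q$ on a neighborhood of $[s,s+\eta]$. Sum the increments with $s<t_k/t_n\le s+\eta$ and divide by $t_n$. The outliers alter the result by at most $2bw(i,n)/t_n\to0$. Lemma 3.2(a) therefore gives

$$\|X(s+\eta)-X(s)+\eta H(q)\|\le\varepsilon\eta .$$

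Letting $\eta$ and then $\varepsilon$ tend to $0$ proves that $\dot X(s)=-H(x)$. For the last assertion, take $i=0$ and no outliers. □

Because the contaminations in Lemma 3.3 may be chosen freely, its conclusion is uniform over any class in which $w(i,n)=o(t_n)$ uniformly. The next lemma describes the two placements of outliers that we shall need.

LEMMA 3.4. *(a) For all gains and all $m\le n$, $\Delta_n(m)\ge b(t_n-t_{n-m})$.*

*(b) For every contamination, $x_m^*-x_0\in t_mK$. If the gains are bounded and $t_m\to\infty$, then for each $v\in K$ the first $m$ pairs can be replaced so that $x_m^*/t_m\to v$ as $m\to\infty$.*

PROOF. The iterates are bounded independently of the values of the outliers. So if the $k$th pair is $(z,\pm R)$ and $R\to\infty$, the $k$th increment tends to $\pm a_kg(z)Dz$.

For (a), use this on the last $m$ pairs, once with each sign. In the limit the two final estimates differ by $2(t_n-t_{n-m})g(z)Dz$. Now take the supremum over $z$.

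The first part of (b) follows from convexity of $K$. For the second, approximate $v$ by a finite convex combination $\sum\lambda_jv_j$ of vectors $v_j=\pm g(z_j)Dz_j$. Divide $(0,m]$ into intervals of lengths $\lambda_jt_m+O(1)$, and produce increments close to $a_kv_j$ on the $j$th interval. Let the approximation improve slowly with $m$. □

LEMMA 3.5. *Assume A4. For each $\rho>0$ there are a constant $\nu>0$ and a finite random index $N$ such that, for all $k>j\ge N$ and all contaminations,*

$$\|x_k^*\|\le\max\{\|x_j^*\|-\nu(t_k-t_j),\,2\rho\}+2bw(j,k)+\rho . \tag{3.1}$$

*In particular, $x_n\to0$.*

PROOF. For $\|e\|=1$, put $\varphi(\xi,e)=g(Z)Z'e\,\psi(\rho Z'e-u)$. This function is continuous in $e$ and bounded by $b$. By A2, $E\psi(t-u_1)$ has the sign of $t$, so $E\varphi(\xi_1,e)>0$.

By compactness and bounded convergence, there are $\nu>0$ and a finite open cover of the unit sphere with the following property. The infimum of $\varphi(\xi,\cdot)$ over each covering set has expectation at least $2\nu$. Call these infima $\varphi_1,\dots,\varphi_s$.

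Suppose that $\|x_l^*\|\ge\rho$ for $i\le l<k$, and put $e_l=x_l^*/\|x_l^*\|$. Monotonicity of $\psi$ gives $\langle e_l,G(\xi,x_l^*)\rangle\ge\varphi(\xi,e_l)$. Expanding the squared norm, we obtain for $i<l\le k$

$$\|x_l^*\|\le\|x_{l-1}^*\|-a_l\varphi(\xi_l,e_{l-1})+\frac{a_l^2b^2}{2\rho}+2ba_lI(l\in\mathcal O). \tag{3.2}$$

Also $\|e_l-e_{l-1}\|\le2ba_l/\rho$ for $i<l<k$. By Lebesgue's covering lemma, there is a constant $\eta>0$ such that, on any subinterval of $(i,k]$ of length at most $2\eta$, the directions $e_{l-1}$ stay in one covering set.

Using Lemma 3.2(b), choose $N$ so that beyond $N$:

- $a_l\le\min(\eta,\rho/b)$;
- the sum of the $a_l^2b^2$ is at most $\rho^2$;
- each sequence $S_l(\varphi_r)$ oscillates by at most $\min(\nu\eta,\rho/2)$.

For $i\ge N$, divide $(i,k]$ into intervals with lengths in $[\eta,2\eta]$ and at most one shorter interval. On an interval of length $\tau$, the sum of $a_l\varphi(\xi_l,e_{l-1})$ is at least $\nu\tau$ in the first case and at least $\nu\tau-\rho/2$ in the second. Summing (3.2) gives

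$$\|x_k^*\|\le\|x_i^*\|-\nu(t_k-t_i)+2bw(i,k)+\rho . \tag{3.3}$$

If our supposition holds with $i=j$, then (3.1) follows. Otherwise let $i-1$ be the last index in $[j,k)$ at which the norm is less than $\rho$. Then $\|x_i^*\|\le2\rho$, and (3.1) again follows from (3.3). With no outliers, (3.1) gives $\limsup\|x_n\|\le3\rho$. □

LEMMA 3.6. *Assume A4. Let $m\le j\le J\le n$ depend on $n$, with $m\to\infty$, and suppose that*

$$ma_m=o(t_n),\qquad t_m\le\alpha t_j\ \text{eventually},\qquad ma_j\to0,\qquad \liminf\,(t_J-t_j)/t_n>0 .$$

*Then $\max_{J\le k\le n}\|x_k^*\|\to0$, uniformly over contaminations with at most $m$ outliers.*

PROOF. Eventually $w(m,n)\le ma_m$, so Lemma 3.3 applies with $i=m$. We have $t_j-t_m\ge\kappa t_m$ and $x_m^*-x_0\in t_mK$. Lemma 3.1 then gives $\|y(t_j-t_m;x_m^*)\|\le\|x_0\|$, so that $x_j^*=o(t_n)$ uniformly.

Since $w(j,n)\le ma_j\to0$, inequality (3.1) bounds the maximum by $3\rho+o(1)$ for each $\rho>0$. □

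LEMMA 3.7. *Assume A4 and $D=(cS)^{-1}$, and put $d_l=x_l^*-x_l$. For each $\varepsilon\in(0,1)$ there are $\rho>0$ and a finite random $N$ such that the following holds for all contaminations. If $k\ge j\ge N$ and $\|x_l^*\|\le\rho$ for $j\le l<k$, then*

$$\|d_k\|\le e^{\varepsilon}\Big\{e^{-(1-\varepsilon)(t_k-t_j)}\|d_j\|+2b\sum_{l\in\mathcal O\cap(j,k]}a_le^{-(1-\varepsilon)(t_k-t_l)}\Big\}. \tag{3.4}$$

*If in addition $(j,k]$ contains no outliers, then*

$$\|d_k\|\ge e^{-\varepsilon-(1+\varepsilon)(t_k-t_j)}\|d_j\|. \tag{3.5}$$

PROOF. Set $\dot\psi=0$ at its exceptional points. We can write $d_l=(I-a_lM_l)d_{l-1}+a_l\pi_l$, where $\pi_l=0$ for $l\notin\mathcal O$, $\|\pi_l\|\le2b$, and

$$M_l=g(Z_l)DZ_lZ_l'\int_0^1\dot\psi\big(Z_l'(x_{l-1}+sd_{l-1})-u_l\big)\,ds .$$

Here $(Z_l,u_l)$ is always the genuine pair. Let $A_l=\dot\psi(-u_l)g(Z_l)DZ_lZ_l'$, so that $EA_l=cDS=I$.

For $N$ large, Lemma 3.5 gives $\|x_l\|\le\rho$ when $l\ge N$. For $j<l\le k$ we then have $\|M_l\|\le C|Z_l|$ and $\|M_l-A_l\|\le\omega(\xi_l)$, where

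$$\omega(\xi)=b\|DZ\|\sup_{|t|\le\rho\|DZ\|}|\dot\psi(t-u)-\dot\psi(-u)| .$$

By dominated convergence, $E\omega\to0$ as $\rho\to0$.

Fix a small $\eta>0$ and choose $\rho$ so that $E\omega\le\eta$. Next enlarge $N$ so that beyond it $a_l\le\eta$, and the centered weighted sums of $A_l$, $\omega(\xi_l)$ and $|Z_l|$ oscillate by at most $\eta^2$. This is possible by Lemma 3.2(b). On any subinterval of $(j,k]$ of length $\tau\le2\eta$,

$$\Big\|\sum a_lM_l-\tau I\Big\|\le4\eta^2,\qquad \sum a_l\|M_l\|\le C\eta .$$

The ordered product of the matrices $I-a_lM_l$ over that subinterval is therefore within $C\eta^2$ of $e^{-\tau}I$, where $C$ does not depend on $\eta$.

A subinterval of arbitrary length $\tau$ can be divided into at most $1+\tau/\eta$ such pieces. The product over it thus multiplies the norm of any vector by a factor between $\exp\{-\tau-C\eta(\tau+\eta)\}$ and $\exp\{-\tau+C\eta(\tau+\eta)\}$. For small $\eta$, iterating the recursion for $d_l$ gives (3.4) and (3.5). □

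THEOREM 3.1. *Assume A1 to A3. Let $a_n=1/n$ and $m_n=\lfloor n^\beta\rfloor$, where $0<\beta<1$.*

*(i) If $\beta>\alpha$, then*
$$\Delta_n(m_n)/\log n\to\max_{v\in K}\|y(1-\beta;\beta v)\|>0 .$$

*(ii) If $\beta<\alpha$, then $\Delta_n(m_n)\to0$.*

*(iii) If $\beta<\alpha$ and $D=(cS)^{-1}$, then*
$$\Delta_n(m_n)=n^{\beta/\alpha-1+o(1)} .$$

PROOF. Write $m=m_n$. We have $t_k=\log k+O(1)$, and $w(m,n)\le1$ for every contamination with at most $m$ outliers. By Lemma 3.3,

$$x_k^*=y(t_k-t_m;x_m^*)+o(\log n) \tag{3.6}$$

uniformly in $m\le k\le n$ and in the contamination. Taking $k=n$, and using Lemma 3.4(b) and $x_n\to0$, we obtain the limit in (i). It is positive exactly when $1-\beta<\beta\kappa$, that is, when $\beta>\alpha$.

Now let $\beta<\alpha$, and let $\varepsilon>0$ be small. Lemma 3.6 applies with $j=\lfloor n^{\beta/\alpha+\varepsilon}\rfloor$ and $J=\lfloor n^{\beta/\alpha+2\varepsilon}\rfloor$. This proves (ii). Under the hypothesis of (iii), it also allows us to use (3.4) on $(J,n]$, which gives

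$$\Delta_n(m)\le C(J/n)^{1-\varepsilon}+Cmn^{\varepsilon-1}.$$

Since $\beta<\beta/\alpha$ and $\varepsilon$ is arbitrary, this is the upper bound in (iii).

For the lower bound, choose $v\in K$ with $T(v)=\kappa$. Replace the first $m$ pairs so that $x_m^*/t_m\to v$. For $k=\lfloor n^{\beta/\alpha-\varepsilon}\rfloor$, (3.6) gives

$$x_k^*/\log n\to y(\beta\kappa-\varepsilon;\beta v)\ne0 .$$

Take $\rho$ from Lemma 3.7, and let $i$ be the last index in $[k,n]$ with $\|x_i^*\|>\rho$. For large $n$ this index exists, and it is less than $J$. Moreover $\|d_{i+1}\|\ge\rho/2$, because the increments and $x_{i+1}$ tend to $0$. There are no outliers after $k$, so (3.5) gives

$$\Delta_n(m)\ge\|d_n\|\ge C^{-1}(k/n)^{1+\varepsilon}.$$

Let $\varepsilon\to0$. □

Thus, for the efficient $D$, $n^{1/2}\Delta_n(n^\beta)$ tends to $0$ at a polynomial rate if $\beta<\alpha/2$, and to infinity if $\beta>\alpha/2$. This is the assertion made about (1.2) in the introduction. We next optimize over the gains.

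THEOREM 3.2. *Assume A1 to A3. Let $\gamma_0=\{2\log(1/\alpha)\}^{1/2}$ and*
$$m_n=\lfloor n\exp(-\gamma\sqrt{\log n})\rfloor .$$

*(i) If $0<\gamma<\gamma_0$, then for every sequence of nonnegative constants $a_n$ with $\sum a_n=\infty$,*
$$\limsup\Delta_n(m_n)=\infty .$$

*(ii) If $\gamma>\gamma_0$ and*
$$a_n=n^{-1}\exp(\gamma_0\sqrt{\log n}), \tag{3.7}$$
*then $x_n\to0$ and $\Delta_n(m_n)\to0$.*

PROOF. (i) If $t_n-t_{n-m_n}$ is unbounded, the result follows from Lemma 3.4(a). So suppose that it is bounded. In particular the gains are bounded.

For large $n$ and $n/2\le k\le n$, we have $m_k\ge\frac13n\exp(-\gamma\sqrt{\log n})$. Passing repeatedly from $k$ to $k-m_k$ therefore shows that
$$t_n-t_{\lfloor n/2\rfloor}\le C\exp(\gamma\sqrt{\log n}).$$
Summing over dyadic ranges gives

$$\limsup\ (\log t_n)/\sqrt{\log n}\le\gamma . \tag{3.8}$$

We claim that $\limsup t_{m_n}/t_n>\alpha$. Suppose not, and fix a small $\varepsilon>0$. Then there is an $n_0$ such that, for all $n\ge n_0$,

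$$1\le t_{m_n}\le(\alpha+\varepsilon)t_n,\qquad \sqrt{\log m_n}\ge\sqrt{\log n}-\gamma/2-\varepsilon .$$

Starting at $n$, apply the map $k\mapsto m_k$ until the index falls below $n_0$. This takes at least $(\sqrt{\log n}-\sqrt{\log n_0})/(\gamma/2+\varepsilon)$ steps. Each step multiplies $t_k$ by at most $\alpha+\varepsilon$, and the final value is at least $1$. Letting $\varepsilon\to0$, we obtain

$$\liminf\ (\log t_n)/\sqrt{\log n}\ge2\log(1/\alpha)/\gamma=\gamma_0^2/\gamma>\gamma .$$

This contradicts (3.8) and proves the claim.

Pass to a subsequence along which $t_{m_n}/t_n\to s>\alpha$. Replace the first $m_n$ pairs as in Lemma 3.4(b), with $T(v)=\kappa$. By Lemma 3.3,
$$(x_n^*-x_n)/t_n\to y(1-s;sv).$$
The limit is nonzero because $s\kappa>1-s$. Since $t_n\to\infty$, (i) follows.

(ii) The gains (3.7) satisfy A4, and
$$t_n\sim(2/\gamma_0)\sqrt{\log n}\,\exp(\gamma_0\sqrt{\log n}).$$
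Consequently, for each $\delta>0$,

$$t_k/t_n\to e^{-\gamma_0\delta/2}\quad\text{when}\quad k=\lfloor n\exp(-\delta\sqrt{\log n})\rfloor . \tag{3.9}$$

Choose $\delta$ with $0<2\delta<\gamma-\gamma_0$, and put

$$m=m_n,\qquad j=\lfloor n\exp(-2\delta\sqrt{\log n})\rfloor,\qquad J=\lfloor n\exp(-\delta\sqrt{\log n})\rfloor .$$

We check the four conditions of Lemma 3.6. First, $ma_m\le\exp(\gamma_0\sqrt{\log n})=o(t_n)$. Second, by (3.9),
$$t_m/t_j\to e^{-\gamma_0(\gamma-2\delta)/2}<e^{-\gamma_0^2/2}=\alpha .$$
Third,
$$ma_j\le C\exp\{(\gamma_0+2\delta-\gamma)\sqrt{\log n}\}\to0 .$$
Fourth, $(t_J-t_j)/t_n$ has a positive limit by (3.9). Lemmas 3.5 and 3.6 now give (ii). □

The gains (3.7) are too large for the last iterate to be efficient, so we consider an average. For $i!\le n<(i+1)!$, let $r_n=(i-1)!$ and

$$\bar\theta_n=(n-r_n)^{-1}\sum_{r_n<k\le n}\tilde\theta_{k+1}.$$

This can be computed recursively from two running sums. Define $\bar\Delta_n(m)$ for $\bar\theta_n$ as $\Delta_n(m)$ was defined for $\tilde\theta_{n+1}$.

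THEOREM 3.3. *Assume A1 to A3, with $D=(cS)^{-1}$ and the gains (3.7). If $\gamma>\gamma_0$, then*

$$\bar\Delta_n(m)\le(2b+o(1))\,m/n$$

*uniformly in $1\le m\le n\exp(-\gamma\sqrt{\log n})$.*

PROOF. Take $J$ as in the last proof. By Lemma 3.6, for any $\varepsilon\in(0,1)$ and large $n$, inequality (3.4) holds on $(J,k]$ for every $k\in(J,n]$.

We have $r_n=o(n)$ and $n/r_n=O(\log^2n)$, so $t_{r_n}/t_n\to1$. By (3.9), $t_{r_n}-t_J$ is of order $t_n$, and $t_n/\log n\to\infty$. The first term of (3.4), summed over $r_n<k\le n$, is therefore $o(1)$.

For the second term, put $L=la_l$. Since $ka_k$ is nondecreasing, $t_k-t_l\ge L\log\{(k+1)/(l+1)\}$. Thus, as $l\to\infty$,

$$a_l\sum_{k\ge l}e^{-(1-\varepsilon)(t_k-t_l)}\le\frac Ll\Big\{1+\frac{l+1}{(1-\varepsilon)L-1}\Big\}\to\frac1{1-\varepsilon}.$$

Hence $\sum_{r_n<k\le n}\|d_k\|\le\{2be^\varepsilon/(1-\varepsilon)+o(1)\}m$. Divide by $n-r_n$ and let $\varepsilon\to0$. □

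REMARKS. In Theorem 3.3, $b$ is the gross error sensitivity of the nonrecursive estimator in the norm $\|\cdot\|$. So $2bm/n$ is the first order bound for that estimator when $m$ pairs are replaced.

Suppose also that the pairs are independent and that $E\psi(t-u_1)$ has a Lipschitz derivative in $t$. The gains (3.7) satisfy $(a_n-a_{n+1})/a_n=o(a_n)$ and $\sum a_nn^{-1/2}<\infty$, and $\|x\|^2$ is a Lyapunov function. By Theorem 2 of Polyak and Juditsky (1992), the average of all iterates then has the same normal limit as the nonrecursive estimator. Discarding the first $r_n=o(n)$ iterates changes it by $o_p(n^{-1/2})$. By Theorem 3.3, $\bar\theta_n$ keeps this limit under any $o(n^{1/2})$ outliers, which the recursion with gains $1/n$ does not. We have not proved the efficiency of $\bar\theta_n$ for dependent data.

The boundary cases $\beta=\alpha$ and $\gamma=\gamma_0$ are left open.

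## 4. Applications.

We first compare $\alpha$ with the classical breakdown point, and then consider outliers in a time series.

### BOUNDED INFLUENCE REGRESSION.

The nonrecursive estimator minimizes a convex criterion. If a fraction $\varepsilon$ of the pairs is replaced, the least favorable slope of the limiting criterion far out in the direction $x$ is $(1-\varepsilon)h(x)-\varepsilon\sup_zg(z)|z'x|$. This leads to the familiar breakdown point (see Maronna, Bustos and Yohai (1979))

$$\varepsilon^*=\frac1{1+\kappa_0},\qquad \kappa_0=\sup_{z,\ x\ne0}\frac{g(z)|z'x|}{h(x)} .$$

We call the design *elliptical with matching weights* if $Z_1=\Sigma^{1/2}X$, with $\Sigma$ positive definite and $X$ spherically symmetric, and if $g(z)=q(r)/r$ for $r=|\Sigma^{-1/2}z|>0$. In this case put

$$q^*=\sup_{r>0} q(r),\qquad e_p=E\big(|X^{(1)}|/|X|\big),\qquad \mu=e_p\,Eq(|X|).$$

PROPOSITION 4.1. *Assume A1 to A3.*

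*(a) Always $\alpha\le\varepsilon^*$. Equality holds if $p=1$. If $p\ge2$, then $\varepsilon^*<\frac12$.*

*(b) For an elliptical design with matching weights, $\kappa_0=q^*/\mu$ and*

$$\kappa=\kappa_0\max_{|e|=1}\int_0^\infty|\Lambda e^{-s\Lambda}e|\,ds,\qquad\Lambda=\Sigma^{1/2}D\Sigma^{1/2}. \tag{4.1}$$

*Here $\kappa_0\le\kappa\le p^{1/2}\kappa_0$. Moreover, $\alpha=\varepsilon^*$ if and only if $D$ is a multiple of the efficient matrix.*

PROOF. (a) Let $v=g(z)Dz$. Then $v=\int_0^{T(v)}H(y(t;v))\,dt$, and $|\langle x,H(\cdot)\rangle|\le h(x)$. Hence
$$g(z)|z'x|=|\langle x,v\rangle|\le\kappa h(x),$$
so $\kappa_0\le\kappa$. This is the bound of an extinction time by a dual norm, as in Bungert et al. (2021).

If $p=1$, the flow has constant speed $DEg(Z_1)|Z_1|$, and so $\kappa=\kappa_0$.

Clearly $\kappa_0\ge1$. If $\kappa_0=1$, then almost surely $g(Z_1)|Z_1'x|=h(x)$ for all rational $x$, and hence for all $x$. For $p\ge2$ this is impossible, since the left side vanishes at some $x\ne0$.

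(b) By symmetry $h(x)=\mu|\Sigma^{1/2}x|$, which gives the value of $\kappa_0$. In the coordinate $\hat y=\Sigma^{1/2}y$, the flow is $d\hat y/dt=-\mu\Lambda\hat y/|\hat y|$, and $K$ becomes $\{q^*\Lambda e:|e|\le1\}$. The time change $ds=\mu\,dt/|\hat y|$ makes the flow linear. Therefore
$$T(x)=\mu^{-1}\int_0^\infty|e^{-s\Lambda}\Sigma^{1/2}x|\,ds,$$
which proves (4.1).

In an orthonormal eigenbasis of $\Lambda$, the integral in (4.1) is at most $\sum|e^{(i)}|\le p^{1/2}$. Since $\int_0^\infty\Lambda e^{-s\Lambda}e\,ds=e$, it is at least $1$, with equality exactly when $e$ is an eigenvector. Thus $\kappa=\kappa_0$ exactly when $\Lambda$ is a multiple of $I$. Finally, $S$ is a multiple of $\Sigma$ by symmetry. □

For these designs, the matrix that minimizes the asymptotic variance is therefore also, up to scale, the only one that maximizes the breakdown exponent.

Location is the case $Z_n\equiv1$, with $g(z)=\min(1,1/|z|)$, and there $\alpha=\frac12$. The efficient recursive Huber estimator loses its representation at $n^{1/4+o(1)}$ outliers and breaks down at $n^{1/2+o(1)}$. The critical number over all gain sequences is $n\exp\{-(1+o(1))\sqrt{2\log2\,\log n}\,\}$.

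### AUTOREGRESSIONS WITH PATCHES OF OUTLIERS.

Let $\{Y_n\}$ be a stationary causal autoregression of order $p$, and put $Z_n=(Y_{n-1},\dots,Y_{n-p})'$. Suppose that the innovations are iid, with a density and a finite fourth moment. Then $Z_n$ has a density and the process is geometrically mixing (Mokkadem (1988)), so A1 holds.

Here it is more natural to replace values of the series than to replace pairs. Let $\Delta_n^{\rm s}(m)$ be the largest displacement obtainable by replacing at most $m$ of $Y_1,\dots,Y_n$. Each value occurs in at most $p+1$ pairs, so

$$\Delta_n^{\rm s}(m)\le\Delta_n((p+1)m). \tag{4.2}$$

The lower bounds need a further argument, because successive regressors are shifts of one another and cannot be chosen freely.

PROPOSITION 4.2. *Let the innovations be normal with mean zero, and let $\Sigma$ be the covariance matrix of $Z_1$. Assume A2 and A3, with matching weights such that $q(r)\to q^*$ as $r\to\infty$, and with $D=(cS)^{-1}$. Then Theorems 3.1 and 3.2 hold for $\Delta_n^{\rm s}$, with*

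$$\alpha=\varepsilon^*=\frac{\mu}{\mu+q^*}.$$

*The lower bounds are attained by a single patch of consecutive outliers.*

PROOF. The factor $p+1$ in (4.2) is absorbed by an arbitrarily small change in $\beta$ or $\gamma$, and the limit in Theorem 3.1(i) is continuous in $\beta$. This gives the upper bounds.

Since $D$ is a multiple of $\Sigma^{-1}$, the set $K$ is the ball $\|v\|\le b$, and the flow is radial with constant speed. Every boundary point of $K$ is therefore extremal in the proofs of the lower bounds. One such point is
$$v_1=q^*D\iota/|\Sigma^{-1/2}\iota|,\qquad \iota=(1,0,\dots,0)'.$$

Fix a sign, and replace $Y_{i+1+k}$ by $R(\pm R)^k$ for $0\le k<m$. Let $R\to\infty$, and consider an index $l$ with $i+2\le l\le i+m$. The first coordinate of $Z_l$ dominates the others, and $|Y_l|/|Z_l|\to\infty$. The iterates are bounded independently of $R$. Hence the $l$th increment tends to
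$$a_l\operatorname{sign}(Y_lY_{l-1})\,v_1=\pm a_lv_1 .$$

Place the patch at the end of the sample. Its first increment is the same for both signs, so $\Delta_n^{\rm s}(m)\ge b(t_n-t_{n-m+1})$. This is Lemma 3.4(a) with $m-1$ in place of $m$, which is all that the proof of Theorem 3.2(i) requires.

Next place the patch at the beginning. For bounded gains this gives Lemma 3.4(b) with $v=v_1$. The $p$ pairs following the patch are also altered, but their total gain is $O(1)$, as Lemma 3.3 permits. They precede the index $k$ used in the lower bound of Theorem 3.1(iii). The proofs of the lower bounds therefore apply. □

For example, let $p=2$. Then $e_2=2/\pi$, so $\alpha\le2/(2+\pi)<0.39$ for all such weights. With gains $1/n$, a suitable patch of $n^{0.2}$ outliers destroys the representation (1.2), and a patch of $n^{0.39}$ drives the estimate to infinity. With the gains (3.7), the estimate remains consistent under $n^\beta$ outliers for every $\beta<1$.
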